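# Gaussian Width Determines the Communication Complexity of Training Across a Split Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-parallel training sends activations across a split layer, and recent methods save bits by exploiting their sparsity. We determine the largest saving that any constraint on the activations can give. Let the activations lie in a compact set $K$ of Gaussian width $w(K)$. In single-pass nonconvex training on two nodes, the optimal number of bits for reaching an $\varepsilon$-stationary point is, for small $\varepsilon$ and under nondegeneracy conditions,

$$\Theta\Big(\Delta L\,\big(\beta^2w(K)^2+\Phi^2G^2\big)\,\varepsilon^{-4}\Big),$$

with absolute constants. Here $\Delta$ is the initial gap, $L$ the smoothness, $\beta$ the sensitivity of the gradient to the activation, $\Phi$ a Frobenius bound on the first node's Jacobian, and $G$ a bound on the backward signal. Our main result is the lower bound, which holds for all interactive protocols, zeroth-order or first-order, with unlimited memory. It rests on a strong data processing inequality for pointers into random tables, applied to all scales of $K$ at once. The matching protocol stores nothing per sample and uses the same order of samples as uncompressed SGD. For $\ell_1$-bounded activations in $\mathbb R^m$, which may be dense but become sparse when quantized, the forward term grows as $\log m$.

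## 1 Introduction

When a model is divided between two nodes, compressing the traffic between them raises two difficulties. (1) **Bias:** a compressed activation passes through a nonlinear loss, so even an unbiased quantizer gives a biased gradient. (2) **Memory:** AQ-SGD (Wang et al., 2022) controls this bias, but stores an activation for every training example.

`SparQ`, introduced in *Efficient Fine-Tuning of Large Language Models with Zeroth-Order Model Parallelism*, avoids that storage. It splits the model where quantization makes activations sparse, sends the nonzero entries forward, and returns a scalar. Its analysis does not relate sparsity to the bits needed for convergence. Also, the final bound in its Appendix C.2 keeps a compression term that does not vanish with more iterations. This leads to the following question.

> *Q: Given the set in which the activations lie, how many bits must cross the split layer, whatever the training method?*

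Our contributions are as follows.

- **A lower bound for every activation set.** Every protocol needs order $\Delta L\beta^2w(K)^2\varepsilon^{-4}$ bits for small $\varepsilon$ (Theorem 2). Messages may be biased, interactive, of variable length, and about many samples at once. A second construction gives the term $\Phi^2G^2$.
- **A matching framework.** `ChainQ` attains both terms without per-sample storage, and can be run with forward evaluations only (Theorem 1).
- **A limit on what storage can buy.** Even with unrestricted reuse of samples, order $\beta^2w(K)^2\varepsilon^{-2}$ bits are needed (Theorem 3).
- **The value of sparsity.** We evaluate the bounds for dense, sparse, $\ell_1$-bounded and low-rank activations (Section 5).

## 2 Formulations and Preliminaries

The letters $c,C$ denote positive absolute constants. Vector norms are Euclidean, $B(a,r)$ is a closed ball, and logarithms are natural unless marked.

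### 2.1 Model Parallelism Formulation

Node 1 owns $x\in\mathbb R^{d_1}$ and node 2 owns $y\in\mathbb R^{d_2}$. They minimize

$$f(x,y)=\mathbb E_\xi\big[U(x;\xi)+\ell(S(x;\xi),y;\xi)\big].$$

Node 1 computes the activation $S\in\mathbb R^m$, with Jacobian $J$, and an optional local term $U$, such as weight decay. Node 2 computes $\ell$. If node 2 is fed a vector $a$, the resulting gradient is

$$g(a)=\big(\nabla U+J^\top\nabla_a\ell(a,y;\xi),\ \nabla_y\ell(a,y;\xi)\big).$$

The true sample gradient is $g(S(x;\xi))$.

### 2.2 Protocol Formulation

There are $N$ independent samples. Each node may *open* each sample once, at a time and a parameter point of its choice.

- By opening $\xi$ at $x$, node 1 learns $U(\cdot;\xi)$ and $S(\cdot;\xi)$ on $B(x,\varepsilon/L)$.
- By opening $\xi$ at $y$, node 2 learns $\ell(\cdot,\cdot;\xi)$ on $\mathbb R^m\times B(y,\varepsilon/L)$.

This access includes all derivatives and any number of small zeroth-order (ZO) perturbations. Computation, memory and public randomness are free. The nodes may exchange bits at any time. As usual, the transcript and the public coins determine who speaks next and when communication ends.

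A protocol is *$\varepsilon$-accurate* on a class of instances if the nodes' outputs satisfy $\mathbb E\|\nabla f(\hat x,\hat y)\|\le\varepsilon$ on every instance, for all $d_1,d_2$. Its *cost* is the supremum over the class of the expected number of bits exchanged.

### 2.3 Gaussian Width

For compact $A\subset\mathbb R^m$, let $w(A)=\mathbb E\max_{a\in A}\langle\zeta,a\rangle$, where $\zeta\sim\mathcal N(0,I_m)$. Then $\operatorname{diam}A\le\sqrt{2\pi}\,w(A)$. The width at resolution $\rho$ is

$$w_\rho(K)=\sup\{w(A):A\subset K\text{ is }\rho\text{-separated}\}.$$

A maximal $\rho$-separated set is a $\rho$-net, so

$$w(K)-\rho\sqrt m\le w_\rho(K)\le w(K).\tag{1}$$

We use the majorizing measure theorem (Talagrand, 1987): every compact $A\subset\mathbb R^m$ carries a probability measure $\mu$ with

$$\sup_{a\in A}\int_0^\infty\sqrt{\log\big(1/\mu(B(a,r))\big)}\,dr\le Cw(A).\tag{2}$$

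## 3 `ChainQ` Framework Design

Fix a compact $A\subset K$ and a measure $\mu$ as in (2). For $a\in A$, put

$$\delta_k=2^{-k}\operatorname{diam}A,\qquad h_k=k+\big\lceil\log_2\big(1/\mu(B(a,\delta_k))\big)\big\rceil.$$

Comparing the sum below with (2) gives, for every $a\in A$,

$$\sum_{k\ge1}\delta_k\sqrt{h_k}\le W:=Cw(A).\tag{3}$$

The nodes share a list of independent draws from $\mu$. Let $a_k$ be the first entry within distance $\delta_k$ of $a$. In particular, both nodes know $a_0$, and $\|a_k-a_{k-1}\|\le3\delta_k$.

---

**Algorithm 1** `ChainQ` (one sample, activation $a\in A$, noise level $\tau$)

1. **Node 1** selects each level $k\ge1$ independently with probability $p_k=\min\{1,\beta^2W\delta_k/(\tau^2\sqrt{h_k})\}$. For each selected level it sends $k$, $h_k$ and the list positions of $a_{k-1},a_k$, in Elias gamma code.
2. **Node 2** computes, with $\nabla=(\nabla_a,\nabla_y)$,
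$$(v,\hat g_y)=\nabla\ell(a_0,y)+\sum_{k\text{ selected}}p_k^{-1}\big[\nabla\ell(a_k,y)-\nabla\ell(a_{k-1},y)\big].$$
3. **Node 2** sets $\nu=\tau^2/(\Phi^2G)$ and rounds $\|v\|/\nu$ without bias to an adjacent integer $q$. It sends $q$ in unary and the signs of $\langle v,\zeta_i\rangle$ for $q$ public standard Gaussian vectors.
4. **Node 1** computes $\hat v=\nu\sqrt{\pi/2}\sum_{i\le q}\operatorname{sign}\langle v,\zeta_i\rangle\,\zeta_i$ and $\hat g_x=\nabla U+J^\top\hat v$.

---

If $\Phi G=0$, nothing is sent back and $\hat v=0$. For training, node 1 rounds its activation to a net $A$ of $K$, and both nodes take an SGD step with $\hat g=(\hat g_x,\hat g_y)$.

## 4 Theoretical Analysis

Fix a compact $K\subset\mathbb R^m$ with at least two points. The instance class is defined by four assumptions, required at all $x,y,\xi$.

**Assumption 1 (Objective).** *$f$ is $L$-smooth and $f(0)-\inf f\le\Delta$.*

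**Assumption 2 (Sample Gradients).** *$g(S(x;\xi))$ has mean $\nabla f(x,y)$ and variance at most $\sigma^2$.*

**Assumption 3 (Split Layer).** *$S(x;\xi)\in K$ and $\|J\|_F\le\Phi$.*

**Assumption 4 (Sensitivity).** *On $K$, the map $g$ is $\beta$-Lipschitz. The map $\nabla_a\ell(\cdot,y;\xi)$ is bounded by $G$ and is $(G/\operatorname{diam}K)$-Lipschitz on $K$.*

Our $\beta^2$ plays the role of $(1+C_{S_1}^2)L_2^2$ in Lemma 1 of the `SparQ` paper.

**Lemma 1 (Unbiased Gradients Across the Split).** *For every compact $A\subset K$, $a\in A$ and $\tau>0$, the nodes can form an unbiased estimate of $g(a)$ with variance at most $\tau^2$, using at most $C(\beta^2w(A)^2+\Phi^2G^2)/\tau^2$ expected bits.*

**Theorem 1 (Upper Bound).** *If $\varepsilon^2\le\Delta L$, there is an $\varepsilon$-accurate protocol that uses $O(\Delta L(\sigma^2+\varepsilon^2)/\varepsilon^4)$ samples, stores nothing per sample, and has cost at most*

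$$C\,\frac{\Delta L}{\varepsilon^4}\Big(\beta^2w_{\varepsilon/(2\beta)}(K)^2+\Phi^2G^2\Big).$$

**Remark 1.** Node 2 only differentiates $\ell$ at codewords it holds, and node 1 only differentiates the scalar function $U+\langle\hat v,S\rangle$. On a finite net only finitely many levels contribute, so the weights $1/p_k$ are bounded. If the sample maps have uniformly Lipschitz derivatives, coordinate finite differences therefore give these quantities to any required precision without communication. Thus the same cost bound holds for forward-only training. This takes $O(d_1+d_2+m)$ local evaluations per codeword and a gradient-sized buffer.

**Theorem 2 (Lower Bound).** *Let $\varepsilon^2\le c\Delta L$ and $N\ge\Delta L/\varepsilon^2$. Every $\varepsilon$-accurate protocol with $N$ samples satisfies the following.*

*(a) If $\beta,G>0$ and $\sigma\ge\beta\operatorname{diam}K$, its cost is at least*

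$$c\,\frac{\Delta L\,\beta^2w_\rho(K)^2}{\varepsilon^4},\qquad\text{where }\ \rho=C\varepsilon\Big(\frac{\sqrt{\log N}}{\beta}+\frac{\beta\operatorname{diam}K}{LG}\Big).$$

*This holds already for instances with $U=0$ and $J=0$.*

*(b) If $K$ contains an $r$-dimensional ball of radius $\Phi\varepsilon/L$, $\sigma\ge\Phi G/\sqrt r$ and $\varepsilon\sqrt{\log N}\le c\Phi G$, its cost is at least $c\Delta L\Phi^2G^2/\varepsilon^4$.*

*(c) Let $K$ be the $\ell_1$ ball of radius $R$. Suppose $m\ge(\beta R/\varepsilon)^4$, $\sigma\ge2\beta R$, $G\ge C\beta^2R/L$ and $\varepsilon^2\log N\le c\min\{\Delta L,\beta^2R^2\}$. Even on the subclass where every sample loss is $L$-smooth in the parameters, the cost is at least $c\Delta L\beta^2R^2\log m/(\varepsilon^4\sqrt{\log N})$.*

Combining (1) with Theorems 1 and 2(a,b) gives the characterization.

**Corollary 1 (Communication Complexity).** *Fix $K$ and the constants, with $\beta,G>0$ and $\sigma\ge\beta\operatorname{diam}K$. Suppose that either $\Phi=0$, or $K$ contains a ball of some dimension $r\ge1$ and $\sigma\ge\Phi G/\sqrt r$. For all sufficiently small $\varepsilon$ and every sample budget $C\Delta L\sigma^2/\varepsilon^4\le N\le e^{1/\varepsilon}$, the least cost of an $\varepsilon$-accurate protocol is within absolute constant factors of*

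$$\Delta L\big(\beta^2w(K)^2+\Phi^2G^2\big)/\varepsilon^4.$$

Multi-epoch methods such as AQ-SGD open a sample repeatedly. The next bound covers them as well.

**Theorem 3 (Unrestricted Sample Reuse).** *Let $\rho=C\varepsilon/\beta$. There are two instances with $U=0$, $J=0$, activations in $K$, and $\beta$-Lipschitz $g$, in which every sample loss is a quadratic of curvature $L$ in one variable, with the following property. Even if each node knows its sample functions in full, for any finite number of samples, being $\varepsilon$-accurate on both costs at least $c\beta^2w_\rho(K)^2/\varepsilon^2$ bits.*

**Remark 2.** The hard instances use a tree of separated points in $K$. At every vertex, node 1 holds a pointer to one of $M$ children, and following the pointers gives the activation. Node 2 holds a random table whose indicated entry has a small bias $\kappa$. Neither node can detect the bias alone. We show that one bit reveals only $O(\kappa^2/\log M)$ information about it (Lemma 2). Taking $\kappa\propto\sqrt{\log M}$ makes all vertices equally hard to exploit. Meanwhile their contributions to the gradient add up along a path, in proportion to $\sum\delta\sqrt{\log M}\gtrsim w(K)$, where $\delta$ is the separation of the children.

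## 5 Evaluation on Structured Activations

The widths below are standard. In each case, the usual packing bounds and Sudakov's inequality give $w_\rho(K)\asymp w(K)$ for $\rho\le cR$. Hence the accuracy at which the forward bounds match does not depend on $m$.

| Activation set $K$ | $w(K)^2$, up to constants |
|---|---|
| Euclidean ball of radius $R$ | $R^2m$ |
| $s$-sparse vectors of norm at most $R$ | $R^2s\log(em/s)$ |
| $\ell_1$ ball of radius $R$ | $R^2\log(2m)$ |
| $m_1\times m_2$ matrices of rank at most $r$ and Frobenius norm at most $R$ | $R^2r(m_1+m_2)$ |

**Sparsity Matters Through Width.** A set and its convex hull have the same width. Dense convex combinations of sparse patterns therefore have the same forward term as the patterns themselves. Among candidate split layers, the worst-case criterion is $\beta^2w(K)^2+\Phi^2G^2$.

**Quantization with Sparse Encoding Is Nearly Optimal at Random Precision.** The general code of Section 3 need not be efficiently computable. For the $\ell_1$ ball, one can use the type of compressor found in `SparQ`. Put $a_0=0$, and obtain $a_k$ by rounding each coordinate toward zero to a multiple of $R4^{-k}$. Then

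$$\|a-a_k\|^2\le R4^{-k}\|a\|_1\le\delta_k^2,\qquad\delta_k:=R2^{-k}.$$

The vector $a_k$ is described by at most $4^k$ signed indices, so we take $h_k=\lceil C4^k\log(2m)\rceil$. Stop when $\beta\delta_k\le\varepsilon/2$. Then (3) holds with $W=CR\sqrt{\log(2m)}\log(2+\beta R/\varepsilon)$. The proofs of Lemma 1 and Theorem 1 apply with this $W$, and with the last $a_k$ as the rounded activation. This explicit code loses only a factor $\log^2(2+\beta R/\varepsilon)$.

## 6 Related Work

**Model Parallelism.** AQ-SGD converges at rate $O(1/\sqrt T)$ in the number of steps, with a constant that grows with the dataset size. It sends each activation uncompressed on its first visit, and its authors suggest sparsity as a way to weaken their quantizer condition. Rudakov et al. (2024) study activation sparsification empirically. HO-SFL (Chen et al., 2026) applies client-side finite differences using the server's activation gradient, as Remark 1 does.

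**Debiasing and Chaining.** Randomized telescoping is due to McLeish (2011) and Rhee and Glynn (2015), following Giles (2008). Zukerman et al. (2025) apply it to gradient compressors. Maurer (2010) and Chu and Raginsky (2023) interpret majorizing measures as variable-length codes. `ChainQ` combines these ideas with the classical Gaussian sign sketch. Lemma 3 is a version of the known tree characterization of Gaussian suprema (Talagrand, 1987; Guédon and Zvavitch, 2003).

**Lower Bounds.** Huang et al. (2022) and Tyurin (2025) prove nonconvex lower bounds for data parallelism with specified classes of compressors. Our chain function adapts Carmon et al. (2020) and Arjevani et al. (2023), who count oracle calls. Our information argument builds on symmetric strong data processing (Liu, Cuff and Verdú, 2017; Hadar et al., 2019; Liu, 2021), from which we take the comparison with independent inputs and the tensorization. For a correlated pair of bits, their coefficient is $\kappa^2$. The additional factor $1/\log M$ in Lemma 2 is what lets us recover the geometry of $K$. We know of no earlier characterization of training communication for general activation sets.

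## 7 Conclusion

The activation set enters the cost of single-pass two-node training through its squared Gaussian width, and the optimum needs no per-sample storage. We have not determined the optimal dependence on $\varepsilon$ when samples can be reused, or for general $K$ when each sample loss is $L$-smooth. Theorems 3 and 2(c) give partial answers in those settings. Pipelines with more than two nodes are not treated.

# Appendix

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

Condition on the shared list. The vector $\tilde g=(\nabla U+J^\top v,\hat g_y)$ equals

$$g(a_0)+\sum_{k\text{ selected}}p_k^{-1}\big(g(a_k)-g(a_{k-1})\big).$$

Since $\sum p_k<\infty$, the sum is almost surely finite. Its mean telescopes to $g(a)$. By (3), its variance is at most $\sum_{k:p_k<1}9\beta^2\delta_k^2/p_k\le9\tau^2$.

The position of $a_k$ is geometric with mean $1/\mu(B(a,\delta_k))$, and $a_{k-1}$ occurs no later. By Jensen's inequality, level $k$ takes at most $Ch_k$ expected bits. Including an end marker, the forward cost is at most

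$$1+C\sum_kp_kh_k\le1+C\beta^2W^2/\tau^2.$$

Assumption 4 gives $\mathbb E\|v\|\le G+(G/\operatorname{diam}K)\sum_k3\delta_k\le4G$. Given $v$, the vector $\hat v$ has mean $v$. Since $\operatorname{Var}(q\mid v)\le\mathbb E[q\mid v]$,

$$\mathbb E\big[\|J^\top(\hat v-v)\|^2\mid v\big]\le(\pi/2+1)\,\nu^2\Phi^2\,\mathbb E[q\mid v]\le3\nu\Phi^2\|v\|.$$

The backward step thus adds variance at most $12\tau^2$. It costs $1+2\mathbb Eq\le1+8\Phi^2G^2/\tau^2$ bits.

Put $\Lambda=\beta W+\Phi G$; if $\Lambda=0$, no communication is needed. We have obtained variance $21\tau^2$ at cost $C(1+\Lambda^2/\tau^2)$. This has the required order when $\tau\le\Lambda$.

If $\tau>\Lambda$, run Algorithm 1 at noise level $\Lambda$ only when a public coin $I$ of mean $p=\Lambda^2/\tau^2$ equals one. Output $g_0+(I/p)(\hat g-g_0)$, where $g_0=(\nabla U,\nabla_y\ell(a_0,y))$ is computed locally. Since $\|g(a)-g_0\|\le3\Lambda$, this estimate has variance at most $C\tau^2$ and cost at most $Cp$. Rescaling $\tau$ by a constant finishes the proof. ∎

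### A.2 Proof of Theorem 1

Let $A$ be a maximal $\varepsilon/(2\beta)$-separated subset of $K$. Rounding the activation to $A$ changes $g$ by at most $\varepsilon/2$. Apply Lemma 1 with $\tau=\sigma+\varepsilon$. The resulting estimate of $\nabla f$ has bias at most $\varepsilon/2$ and variance at most $2\tau^2$.

For a step size $\alpha\le1/L$, smoothness gives

$$\mathbb Ef_{t+1}\le\mathbb Ef_t-\tfrac\alpha2\mathbb E\|\nabla f_t\|^2+\tfrac{\alpha\varepsilon^2}8+L\alpha^2\tau^2,$$

where the subscript denotes evaluation at iterate $t$. Take $\alpha=\varepsilon^2/(8L\tau^2)$ and $N=\lceil32\Delta L\tau^2/\varepsilon^4\rceil$. Summing over $t<N$ shows that a publicly chosen uniform iterate has $\mathbb E\|\nabla f\|^2\le\varepsilon^2$. Multiplying the cost in Lemma 1 by $N$ gives the claim. ∎

## B Lemmas for the Lower Bounds

### B.1 Pointers into Random Tables

Fix an odd integer $n$. A *pointer source* with parameters $(M,\kappa)$, where $M$ is even, is the following pair $(X,Z)$.

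The table $Z$ has entries $Z_1,\dots,Z_M\in\{\pm1\}^n$, grouped into pairs. The two entries of a pair are negatives of each other, and different pairs are independent and uniform. With $e_i=\operatorname{sign}\langle\mathbf 1,Z_i\rangle$, the pointer has law

$$\Pr(X=i\mid Z)=(1+\kappa e_i)/M.$$

The marginal of $X$ is uniform. Symmetry and Khintchine's inequality give

$$\mathbb EZ_X=\kappa\chi_n\mathbf 1,\qquad\chi_n:=\mathbb E|\langle\mathbf 1,Z_1\rangle|/n\ge(2n)^{-1/2}.\tag{4}$$

**Lemma 2 (Information per Bit).** *There are absolute constants $\kappa_0,C_0>0$ with the following property. Let $P$ be a product of finitely many pointer sources with parameters $(M_l,\kappa_l)$, where $\kappa_l\le\kappa_0$. Let $P^0$ have the same marginals, with the pointers independent of the tables. One node holds all pointers $\mathbf X$ and the other all tables $\mathbf Z$. For every protocol with transcript $\Pi$,*

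$$\mathrm{KL}\big(P_{\mathbf Z,\Pi,\mathrm{coins}}\,\big\|\,P^0_{\mathbf Z,\Pi,\mathrm{coins}}\big)\le4\eta\,\mathbb E_P|\Pi|,\qquad\eta:=C_0\max_l\frac{\kappa_l^2}{\log M_l}.$$

*Proof.* First consider one source with $\kappa\le1/2$. Write $I(Q)$ for the mutual information of $X$ and $Z$ under $Q$. We claim that every law of the form $Q(i,z)=f_1(i)f_2(z)P(i,z)$ satisfies

$$I(P)-I(Q)\le\frac{C_0\kappa^2}{\log M}\,\mathrm{KL}(Q\|P).\tag{5}$$

**Step 1: An identity.** For suitable probability laws $p,q$, write

$$Q(i,z)=\frac{p_i\,q(z)\,(1+\kappa e_i(z))}{1+\kappa\theta},$$

where $\alpha_i=\mathbb E_qe_i$ and $\theta=\sum_ip_i\alpha_i$. Put $\varrho(z)=\sum_ip_ie_i(z)$. The marginals of $Q$ are $p_i(1+\kappa\alpha_i)/(1+\kappa\theta)$ and $q(z)(1+\kappa\varrho(z))/(1+\kappa\theta)$.

Let $\varphi(t)=(1+t)\log(1+t)-t$, so that $0\le\varphi(t)\le t^2$. Expanding the mutual information gives

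$$(1+\kappa\theta)I(Q)=\mathbb E_{p\otimes q}\varphi(\kappa e)-\mathbb E_p\varphi(\kappa\alpha)-\mathbb E_q\varphi(\kappa\varrho)+\varphi(\kappa\theta).$$

We have $I(P)=(\varphi(\kappa)+\varphi(-\kappa))/2$, and the first term on the right equals $I(P)+\theta(\varphi(\kappa)-\varphi(-\kappa))/2$. Hence

$$I(P)-I(Q)\le2\kappa^2\big(|\theta|+\mathbb E_p\alpha^2+\mathbb E_q\varrho^2\big).\tag{6}$$

**Step 2: Bounding the three terms.** Let $D_p,D_q$ be the divergences of $p,q$ from the marginals of $P$. Put $o_i=p_i-1/M$. Since $\sum_ie_i=0$, we have $\varrho=\langle o,e\rangle$ and $\theta=\langle o,\alpha\rangle$.

Call $i$ *heavy* if $o_i>M^{-1/2}$. Let $h\le1$ be the sum of the heavy $o_i$, and let $o'$ be $o$ with its heavy entries set to zero. We have $D_p=M^{-1}\sum_i\varphi(Mo_i)$. Also, $\varphi(t)\ge\frac t2\log(1+t)$ for $t\ge0$, and $\varphi(t)\ge t^2/(4\sqrt M)$ for $-1\le t\le\sqrt M$. Together with $\|o\|_1\le2$, these give

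$$h\le\frac{4D_p}{\log M},\qquad\|o'\|^2\le\frac{\min\{4D_p,2\}}{\sqrt M}.$$

Pinsker's inequality and independence of the pairs give $\|\alpha\|^2\le4D_q$.

Under the uniform table law, $\langle o',e\rangle$ is sub-Gaussian with variance proxy $2\|o'\|^2$. So $\mathbb E\exp(\langle o',e\rangle^2/(8\|o'\|^2))\le\sqrt2$ when $o'\ne0$. The variational formula for KL divergence gives $\mathbb E_q\langle o',e\rangle^2\le8\|o'\|^2(D_q+1)$. Separating the heavy indices, we obtain

$$|\theta|\le h+\|o'\|\|\alpha\|,\qquad\mathbb E_p\alpha^2\le2h+\frac{2\|\alpha\|^2}{\sqrt M},\qquad\mathbb E_q\varrho^2\le2h+16\|o'\|^2(D_q+1).$$

Each right side is at most $C(D_p+D_q)/\log M$.

**Step 3: Comparing divergences.** Let $Y$ be the density of $p\otimes q$ with respect to $P^0$. In the formula $\operatorname{Ent}(Y)=\inf_{t>0}\mathbb E[Y\log(Y/t)-Y+t]$, the integrand is nonnegative. Since $P\ge P^0/2$,

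$$D_p+D_q=\operatorname{Ent}_{P^0}(Y)\le2\operatorname{Ent}_P(Y)=2(1+\kappa\theta)\,\mathrm{KL}(Q\|P)\le3\,\mathrm{KL}(Q\|P).$$

With (6), this proves (5). Choose $\kappa_0\le1/2$ so that $C_0\kappa_0^2/\log2\le1/2$.

**Step 4: Tensorization.** Condition on all coins, and let $\Xi_l=(\mathbf X_{<l},\mathbf Z_{>l})$. Given $\Xi_l$, the inputs $\mathbf X_{>l}$, $\mathbf Z_{<l}$ and source $l$ are independent. By the rectangle property of transcripts, the law of source $l$ given $(\Pi,\Xi_l)$ therefore has the form required in (5). Averaging (5) yields

$$\Gamma_l:=I(\mathbf X_l;\mathbf Z_l)-I(\mathbf X_l;\mathbf Z_l\mid\Pi,\Xi_l)\le\eta\,I(\mathbf X_l,\mathbf Z_l;\Pi\mid\Xi_l).$$

By the chain rule, the last mutual information equals $\Gamma_l+\Gamma'_l$, where

$$\Gamma'_l=I(\mathbf X_l;\Pi\mid\mathbf Z_l,\Xi_l)+I(\mathbf Z_l;\Pi\mid\mathbf X_l,\Xi_l).$$

As $\eta\le1/2$, we get $\Gamma_l\le2\eta\Gamma'_l$. Independence of the sources gives

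$$\Gamma'_l\le I(\mathbf X_l;\Pi\mid\mathbf X_{<l},\mathbf Z)+I(\mathbf Z_l;\Pi\mid\mathbf Z_{>l},\mathbf X).$$

Thus $\sum_l\Gamma'_l\le2H(\Pi)\le2\mathbb E|\Pi|$, because transcripts are prefix-free. The chain rule also gives $I(\mathbf X;\mathbf Z\mid\Pi)\ge\sum_lI(\mathbf X_l;\mathbf Z_l\mid\Pi,\Xi_l)$. Consequently,

$$I(\mathbf X;\mathbf Z)-I(\mathbf X;\mathbf Z\mid\Pi)\le4\eta\,\mathbb E|\Pi|.$$

Finally, $\mathbf X$ and $\mathbf Z$ are independent given $\Pi$ under $P^0$, so

$$I(\mathbf X;\mathbf Z)=\mathrm{KL}(P_{\mathbf{XZ}\Pi}\|P^0_{\mathbf{XZ}\Pi})\ge\mathrm{KL}(P_{\mathbf Z\Pi}\|P^0_{\mathbf Z\Pi})+I(\mathbf X;\mathbf Z\mid\Pi).$$

Combine the last two displays and average over the coins. ∎

### B.2 Separated Trees

A *separated tree* in a finite set $A$ is a finite rooted tree whose non-root vertices $i$ carry points $a^i\in A$, subject to the following conditions. Each internal vertex $v$ has $M_v\ge2$ children, whose points have minimum pairwise distance $\delta_v>0$. All descendants of a child $i$ of $v$ have their points in $B(a^i,\delta_v/10)$. In particular, $\delta_i\le\delta_v/5$ if $i$ is internal.

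**Lemma 3 (Trees Capture Width).** *Every finite $A$ with at least two points has a separated tree in which all $M_v$ are even and every root-to-leaf path satisfies $\sum_v\delta_v\sqrt{\log M_v}\ge cw(A)$.*

*Proof.* For nonempty $E\subset A$, let $\operatorname{size}(E)$ be the maximum, over separated trees in $E$, of the smallest path sum. It is monotone in $E$. Suppose $a^1,\dots,a^i\in E$ are $\delta$-separated and $\emptyset\ne E_l\subset E\cap B(a^l,\delta/10)$. Joining trees under a new root gives

$$\operatorname{size}(E)\ge\delta\sqrt{\log i}+\min_{l\le i}\operatorname{size}(E_l).\tag{7}$$

Put $r_k=20^{-k}\operatorname{diam}A$. Starting from $\{A\}$ at level $0$, split each level-$k$ cell as follows. If $E'$ is its part not yet removed, choose $a'\in E'$ maximizing $\operatorname{size}(E'\cap B(a',r_{k+1}/10))$, and remove the piece $E'\cap B(a',r_{k+1})$. Number the pieces in order of removal.

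Let $\mathcal C_k(a)$ be the level-$k$ cell of $a$, and let $i_k(a)$ be its number. The cell $\mathcal C_{k+2}(a)$ has diameter at most $r_{k+1}/10$. It was still present at each of the first $i_{k+1}(a)$ choices made in $\mathcal C_k(a)$. Maximality of those choices and (7) give

$$\operatorname{size}(\mathcal C_k(a))\ge r_{k+1}\sqrt{\log i_{k+1}(a)}+\operatorname{size}(\mathcal C_{k+2}(a)).$$

Summing yields $\sum_{k\ge1}r_k\sqrt{\log i_k(a)}\le2\operatorname{size}(A)$.

A level-$k$ cell $E$ has diameter at most $2r_k$. Gaussian concentration and a union bound over its pieces $E^{(i)}$ give

$$w(E)\le\max_i\big[w(E^{(i)})+4r_k\sqrt{\log i}\big]+Cr_k.$$

Iterating down to singletons gives $w(A)\le C\operatorname{size}(A)+C\operatorname{diam}A$. A two-leaf tree shows that $\operatorname{size}(A)\ge\sqrt{\log2}\operatorname{diam}A$. Finally, delete one child, with its subtree, wherever $M_v$ is odd. This loses at most a factor $\sqrt2$. ∎

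### B.3 A Chain with One Noisy Link at a Time

Let $b=(b_1,\dots,b_T)$ with $b_j\in\{\pm1\}^n$, and let $z=(z_1,\dots,z_T)$ with $z_j\in\mathbb R^n$. Put

$$\bar z_j=\frac{z_j}{\sqrt{1+\|z_j\|^2}},\qquad t_j=\frac{\langle b_j,\bar z_j\rangle}{\sqrt n},\qquad t_0=1.$$

For $j\ge1$, $t_j$ takes values in $(-1,1)$, is 1-Lipschitz, and has Hessian norm at most $C$.

Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,3/8]$ and $1$ on $[1/2,\infty)$. Let $\omega(t)=\cos(\frac\pi2\Psi(t+\frac14))$, which equals $1$ for $t\le1/8$ and $0$ for $t\ge1/4$. With $\odot$ denoting the coordinatewise product and $V\in\mathbb R^n$, define

$$F_b(z)=\frac{\|z\|^2}{16}-\sum_{j=1}^T\Psi(t_{j-1})(1+t_j),\qquad\gamma_j(z)=\Psi(t_{j-1})\prod_{i=j}^T\omega(t_i),$$

$$E_b(z;V)=\sum_{j=1}^T\gamma_j(z)\langle b_j\odot V,\bar z_j\rangle,\qquad F_b^\circ=F_b+\sum_{j=1}^T\gamma_jt_j.$$

If $\mathbb EV=\mathbf 1/\sqrt n$, then $F_b^\circ-E_b(\cdot;V)$ has mean $F_b$.

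**Lemma 4 (Properties of the Chain).**

1. *$F_b$ is $L_0$-smooth for an absolute $L_0\ge1$, and $F_b(0)-\inf F_b\le2T$.*
2. *If $\|\nabla F_b(z)\|\le1/16$, then $t_j>1/2$ for all $j$.*
3. *On a ball of radius $1/32$, at most one $\gamma_j$ is not identically zero.*
4. *$|E_b|\le\|V\|$, and the first two $z$-derivatives of $E_b$ have norm at most $C\|V\|$.*
5. *Wherever $t_i\le1/8$ for all $i\ge j$, the values of $F_b^\circ$ and of every $\gamma_l$ are unchanged by substituting $t_i=0$ for all $i\ge j$. After this substitution, $\gamma_l=0$ for $l>j$.*

*Proof.* (1) The Hessian is block tridiagonal with bounded blocks. Also, $F_b(0)=-1$ and $F_b\ge-2T$.

(2) Otherwise, let $j$ be the first index with $t_j\le1/2$. Put $u=\|z_j\|$ and $s=\sqrt{1+u^2}$. Then $\nabla_{z_j}F_b=z_j/8-D\nabla t_j$ for some $D\ge1$, and

$$\nabla t_j=(b_j/\sqrt n-t_j\bar z_j)/s,\qquad\langle\nabla t_j,z_j\rangle=t_j/s^2.$$

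If $t_j<-1/2$, the radial component of the gradient is at least $u/8>1/16$, a contradiction.

If $|t_j|\le1/2$, then $\|\nabla t_j\|\ge1/(2s)$, so $D/(2s)\le1/16+u/8$. Taking the inner product of the gradient with $z_j$ gives

$$u^2/8\le u/16+D/(2s^2)\le u/16+3/16.$$

Hence $u\le3/2$, and so $D/(2s)\le1/4$. This contradicts $D\ge1$ and $s<2$.

(3) For $j<l$, $\gamma_j\ne0$ requires $t_{l-1}<1/4$, while $\gamma_l\ne0$ requires $t_{l-1}>3/8$.

(4) By (3), it suffices to bound the derivatives of $\prod_i\omega(t_i)$ in $t$. We have $(\omega')^2\le C(1-\omega^2)$. Consider independent events with probabilities $1-\omega(t_i)^2$. The squared gradient norm is at most $C$ times the probability that exactly one occurs. The squared Frobenius norm of the off-diagonal Hessian is at most $C$ times the probability that exactly two occur. The diagonal entries are bounded.

(5) In this region $\omega(t_i)=1$ and $\Psi(t_i)=0$ for $i\ge j$. The only remaining occurrences of $t_j$ in $F_b^\circ$ are $-\Psi(t_{j-1})t_j$ and $\gamma_jt_j$, which cancel. ∎

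**Lemma 5 (Cost of Completing the Chain).** *Let $N\ge\max\{T,10\}$, and let $n$ be the least odd integer above $1024\log(4(N+1)^2)$. Let each sample consist of independent pointer sources, with coefficient $\eta$ as in Lemma 2.*

*Suppose that one node, the learner, opens samples on balls of radius at most $1/32$ in $z$. Its reply is a fixed function of the restrictions to that ball of $F_b^\circ$ and of the functions $\gamma_j\cdot(b_j\odot Z)$, where $Z$ lists the sample's table entries. The other node's replies depend only on the pointers.*

*If, for every $b$, the learner's output satisfies $\|\nabla F_b\|\le1/16$ with probability at least $1/2$, then the cost is at least $cnT/\eta$.*

*Proof.* Choose $b$ uniformly. List the centers of the learner's balls in order, followed by its output. A point *hits* link $j$ if $t_j>1/16$ there. Let $\tau_j$ be the first time link $j$ is hit, and put

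$$\mathcal E=\{\tau_1<\dots<\tau_T<\infty\}.$$

By Hoeffding's inequality, $N+1$ points chosen independently of $b_j$ hit link $j$ with probability at most

$$p:=(N+1)e^{-n/512}\le\min\{e^{-n/1024},1/(4T)\}.$$

Let *run $j$* use the same samples and coins, but with $t_i=0$ substituted for all $i\ge j$ in $F_b^\circ$ and in every $\gamma_l$. It produces at most $N+1$ points. By Lemma 4(5), it agrees with the true run up to and including the choice of the first point that hits a link $i\ge j$. Run $j$ depends on $b$ only through $b_1,\dots,b_j$, and on $b_j$ only through $b_j\odot Z$.

**Under $P$.** Suppose $\tau_i$ is finite and $\tau_i\le\tau_{i-1}$ for some $i\ge2$. Choose such an $i$ with $\tau_i$ smallest. Before time $\tau_i$, links were hit in order, so no link $l\ge i-1$ had been hit. Therefore run $i-1$, which is independent of $b_i$, hits link $i$. The probability that this happens for some $i$ is at most $Tp\le1/4$. A successful output hits every link, by Lemma 4(2). Hence $P(\mathcal E)\ge1/4$.

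**Under $P^0$.** Now a sample's tables are independent of $b$ and of everything seen before the learner opens that sample. By Lemma 4(3), the reply uses $b_j\odot Z$ for at most one $j$, which is determined by $b$ and the ball. Given $b$ and the past, $b_j\odot Z$ has the law of $Z$. We may therefore replace every $b_j\odot Z$ by $Z$ without changing $P^0(\mathcal E)$.

After this replacement, run $j$ depends on $b$ only through $b_{<j}$. On $\mathcal E$, run $j$ hits link $j$ for every $j$. Fix the samples and coins, and reveal $b_1,b_2,\dots$ in turn. This gives $P^0(\mathcal E)\le p^T\le e^{-nT/1024}$.

**Comparison.** For fixed $b$, the whole procedure is a two-party protocol on pointers and tables. The event $\mathcal E$ is determined by the tables, the transcript and the coins. Averaging Lemma 2 over $b$ and applying data processing gives

$$4\eta\,\mathbb E_P|\Pi|\ge P(\mathcal E)\log\frac1{P^0(\mathcal E)}-\log2\ge\frac{nT}{4096}-\log2\ge cnT.\qquad∎$$

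## C Proofs of the Lower Bounds

For Theorem 2, take $n\asymp\log N$ as in Lemma 5, and set

$$\lambda=32L_0\varepsilon/L,\qquad T=\lfloor\Delta/(64\varepsilon\lambda)\rfloor\asymp\Delta L/\varepsilon^2.$$

Then $1\le T\le N$. The learner's parameter will be $\lambda z$, and the objective will be $32\varepsilon\lambda F_b(z)$. Assumption 1 follows from Lemma 4(1). An opened ball has radius at most $1/32$ in $z$. By Markov's inequality, an $\varepsilon$-accurate protocol meets the success condition of Lemma 5. It remains to construct samples with small $\eta$.

### C.1 Proof of Theorem 2(a)

Let $A\subset K$ be $\rho$-separated, with at least two points. Take the tree of Lemma 3, and note that every $\delta_v\ge\rho$.

**The instance.** A sample has an independent pointer source with parameters $(M_v,\kappa_v)$ at each internal vertex $v$. Its table entries $Z_i$ are indexed by the children of $v$. Let $U=0$, and let $S$ be the point at the leaf reached by following the pointers from the root.

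For a child $i$ of $v$, put $\psi_i(a)=\psi(\|a-a^i\|/\delta_v)$. Here $\psi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. For a small absolute $c_1>0$, define

$$V(a)=\frac{c_1\beta}{\varepsilon\sqrt n}\sum_v\delta_v\sum_{i\text{ child of }v}\psi_i(a)Z_i,$$

$$\ell(a,y;\xi)=32\varepsilon\lambda\big[F_b^\circ(y/\lambda)-E_b(y/\lambda;V(a))\big].$$

Node 2 is the learner, and the replies have the form required by Lemma 5.

**Regularity.** Bumps of siblings are never nonzero at the same point. The bumps of all descendants of $i$ are supported in $B(a^i,\delta_v/5)$, where $\psi_i$ is constant. So at every point, at most one bump has nonzero derivatives. Since the scales decrease geometrically along a path,

$$\|V\|\le\frac{2c_1\beta\operatorname{diam}A}{\varepsilon},\qquad\|\nabla V\|\le\frac{Cc_1\beta}{\varepsilon},\qquad\|\nabla^2V\|\le\frac{Cc_1\beta}{\varepsilon\rho}.\tag{8}$$

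For small $c_1$, Lemma 4(4) shows that $g$ is $\beta$-Lipschitz and that the gradient variance is at most $(\beta\operatorname{diam}A)^2\le\sigma^2$.

The map $\nabla_a\ell$ is bounded by $C\beta\varepsilon/L$ and has Lipschitz constant at most $C\beta\varepsilon/(L\rho)$. The second summand in $\rho$ makes the latter at most $G/\operatorname{diam}K$. The former is then at most $G$, because $\rho\le\operatorname{diam}K$.

**The biases.** At a leaf's point, the bumps along its path equal one and all others vanish. Whether the path reaches $v$ is independent of the source at $v$. By (4), we have $\mathbb EV(S)=\mathbf 1/\sqrt n$ exactly when

$$\mathbb E\sum_{v\text{ on the path}}\delta_v\kappa_v=\theta_*:=\frac{\varepsilon}{c_1\beta\chi_n}.\tag{9}$$

The law of the path does not depend on the biases. Let $W_*\ge cw(A)$ be the smallest path sum in Lemma 3, and first set

$$\kappa_v=\min\big\{\kappa_0,\ \theta_*\sqrt{\log M_v}/W_*\big\}.$$

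Since $\theta_*\le C\varepsilon\sqrt n/\beta$, the first summand in $\rho$ ensures $\kappa_0\rho\ge\theta_*$. Every path then has $\sum\delta_v\kappa_v\ge\theta_*$. Indeed, a single vertex with $\kappa_v=\kappa_0$ suffices, and if there is none, the definition of $W_*$ applies.

Multiply all biases by a common factor at most one to obtain (9). The objective is now $32\varepsilon\lambda F_b(y/\lambda)$, all four assumptions hold, and

$$\eta\le\frac{C_0\theta_*^2}{W_*^2}\le\frac{Cn\varepsilon^2}{\beta^2w(A)^2}.\tag{10}$$

Lemma 5 gives cost at least $cT\beta^2w(A)^2/\varepsilon^2$. Take the supremum over $A$. ∎

### C.2 Proof of Theorem 2(b)

Let the ball have center $a_*$ and orthonormal directions $u_1,\dots,u_r$. A sample has $r$ pointer sources with parameters $(2,\kappa)$. Write the $k$-th table as $(Z^k,-Z^k)$ and its pointer as a sign $s_k$. Node 1 is now the learner. For a small absolute $c_2>0$, set

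$$U(x)=32\varepsilon\lambda F_b^\circ(x/\lambda),\qquad S(x;\xi)=a_*-\frac{c_2\Phi\lambda}{\sqrt r}\sum_kE_b\big(x/\lambda;Z^k/\sqrt n\big)u_k,$$

$$\ell(a,y;\xi)=\frac G{\sqrt r}\sum_ks_k\langle a-a_*,u_k\rangle.$$

Lemma 4(4) gives $\|S-a_*\|\le c_2\Phi\lambda\le\Phi\varepsilon/L$ and $\|J\|_F\le Cc_2\Phi\le\Phi$. Assumption 4 holds because $\nabla_a\ell$ is constant in $a$ and has norm $G$.

The sample loss equals $32\varepsilon\lambda[F_b^\circ-E_b(\cdot;V)](x/\lambda)$, where

$$V=\frac{c_2\Phi G}{32\varepsilon r\sqrt n}\sum_ks_kZ^k.$$

Choose $\kappa=32\varepsilon/(c_2\Phi G\chi_n)$, which is at most $\kappa_0$ by hypothesis. Then (4) gives $\mathbb EV=\mathbf 1/\sqrt n$. Since the $r$ sources are independent, the gradient variance is at most $Cc_2^2\Phi^2G^2/r\le\sigma^2$. Finally, $\eta\le Cn\varepsilon^2/(\Phi G)^2$, and Lemma 5 gives the claim. ∎

### C.3 Proof of Theorem 2(c)

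Put $\rho=C\varepsilon\sqrt{\log N}/\beta$ and $s=\lfloor R^2/(2\rho^2)\rfloor$. The hypotheses give $1\le s\le\sqrt m$. By the Gilbert–Varshamov bound, there are at least $\exp(cs\log m)$ subsets of $\{1,\dots,m\}$ of size $s$ whose pairwise symmetric differences have size at least $s/2$.

Let $A$ consist of their indicator vectors multiplied by $R/s$. Then $A\subset K$ is $\rho$-separated and has diameter at most $C\rho$. Sudakov's inequality gives $w(A)^2\ge cR^2\log m$.

Apply the construction of Appendix C.1 to $A$, with $L$ replaced by $L'=cL/\sqrt{\log N}$. This only enlarges the balls that may be opened. The hypotheses give $\varepsilon^2\le c\Delta L'$ and $\rho\ge C\varepsilon\beta\operatorname{diam}K/(L'G)$, as that construction requires.

By (8), $\|V\|\le C\sqrt{\log N}$. By Lemma 4, every sample loss has Hessian norm at most $CL'(1+\|V\|)\le L$. The resulting lower bound is $c\Delta L'\beta^2w(A)^2/\varepsilon^4$, as claimed. ∎

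### C.4 Proof of Theorem 3

Choose a $\rho$-separated $A\subset K$ with $w(A)\ge w_\rho(K)/2$; we may assume this is positive. Use $S$, $V$ and the biases of Appendix C.1 with $n=1$. Their construction needs only $\rho\ge C\varepsilon/\beta$, and it gives $\mathbb EV(S)=1$. For $b\in\{\pm1\}$, put

$$\ell(a,y;\xi)=\tfrac L2y^2-4\varepsilon\,b\,y\,V(a).$$

By (8), $g$ is $\beta$-Lipschitz. Since $f'(y)=Ly-4\varepsilon b$, an $\varepsilon$-accurate output satisfies $b\hat y>0$ with probability at least $3/4$.

Node 2's sample functions depend on $b$ only through the tables $bZ$. Under $P^0$, the joint law of the two nodes' views is therefore independent of $b$. For uniform $b$, the event $b\hat y>0$ then has probability at most $1/2$.

Lemma 2 and data processing give $4\eta\,\mathbb E|\Pi|\ge c$. Inequality (10) with $n=1$ completes the proof. ∎
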